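# A Direct Convergence Analysis of Policy Gradients with Decreasing Stochasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods learn with noise that is usually switched off at deployment. Montenegro et al. (2025) proved that `PES`, which lowers this noise in phases, approaches the best deterministic policy under weak gradient domination with $\widetilde{\mathcal O}(\epsilon^{-5})$ trajectories. Their proof transfers smoothness and gradient domination to a family of stochastic objectives, invokes a convergence theorem for each one, and follows the optimum across phases. We give a short, self-contained proof that needs none of these steps. We view every update as a biased gradient step on the deterministic return and show that it contracts the optimality gap towards a level set by the noise. The theorem then follows by induction on the phases. The proof covers action-based and parameter-based exploration, uses fewer assumptions, and gives constants no larger than those of the original proof. The same contraction handles phases of a single iteration, a case that was left open.

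## 1. Introduction

In *reinforcement learning* (RL), *policy gradient* (PG) methods improve a parametric controller by stochastic gradient ascent on its expected return. To estimate the gradient, they must randomize. *Action-based* (AB) exploration perturbs each action, as in GPOMDP (Baxter & Bartlett, 2001). *Parameter-based* (PB) exploration perturbs the parameters once per trajectory, as in PGPE (Sehnke et al., 2010). The controller that is finally deployed, however, is often the unperturbed one.

Montenegro et al. (2024), hereafter [M24], analyzed this practice for a constant noise level $\sigma$. Montenegro et al. (2025), hereafter [M25], allowed $\sigma$ to decrease in phases. Their main theorem [M25, Thm. 6.1] gives last-iterate convergence of the resulting algorithm, `PES`, with $\widetilde{\mathcal O}(\epsilon^{-5})$ trajectories. Most of its proof concerns the returns of the noisy policies, although both the domination hypothesis and the conclusion concern the deterministic return. This suggests a question: *can the whole analysis be carried out on the deterministic return?* We show that it can.

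**Original Contribution.** We simplify the proof of [M25, Thm. 6.1] as follows.

- In Section 4, we bound the bias and the second moment of the estimators and derive a *linear* one-step contraction for the deterministic optimality gap.
- In Section 5, we obtain the theorem by iterating this contraction, without Assumptions 5.1–5.3 of [M25]. We also treat single-iteration phases.
- In Section 6, we discuss the special case of an unrestricted parameter space, where a known degeneracy of gradient domination gives a three-line proof. The main argument does not rely on that degeneracy.

Related work is in Section 7. The entire proof of the theorem is in Appendices A and B.1 and uses no result of [M24] or [M25].

## 2. Policy Gradients with White Noise

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. A function is $L$-LC if it is $L$-Lipschitz, and $L$-LS if its gradient is $L$-Lipschitz.

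**Markov Decision Processes.** The MDP has transition density $p(s'|s,a)$, reward $|r(s,a)|\le R_{\max}$, initial distribution $\rho_0$, horizon $T\le\infty$, and discount $\gamma\in[0,1]$, with $\gamma<1$ if $T=\infty$. Set $H:=\sum_{t<T}\gamma^t$. The return $R(\tau):=\sum_{t<T}\gamma^t r(s_t,a_t)$ of a trajectory satisfies $|R(\tau)|\le R_{\max}H$.

**Deterministic Parametric Policies.** Let $J_{\rm D}(\theta)$ be the expected return of the deterministic policy $\mu_\theta$. Given a parameter space $\Theta\subseteq\mathbb R^{d_\Theta}$, let $J_{\rm D}^*:=\sup_\Theta J_{\rm D}$. The noise below is additive and the updates are not projected. Therefore, as is implicit in [M25], the model is defined for all actions in $\mathbb R^{d_{\mathcal A}}$ and all parameters in $\mathbb R^{d_\Theta}$, and $\Theta$ is assumed to contain the iterates. Remark 6.1 relaxes the last requirement.

**White Noise.** At stochasticity $\sigma>0$, the noise $z\in\mathbb R^d$ is centered, has density $\phi_\sigma$, and satisfies $\mathbb E\|z\|^2\le d\sigma^2$. Its score is $h(z):=-\nabla\log\phi_\sigma(z)$.

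**Parameter-Based Exploration.** Here $d=d_\Theta$. One draws $z$ and collects a trajectory $\tau$ with $\mu_{\theta+z}$. The PGPE sample is
$$g:=h(z)R(\tau).$$

**Action-Based Exploration.** Here $d=d_{\mathcal A}$. One plays $a_t=\mu_\theta(s_t)+z_t$ with independent noises $z_t$. The GPOMDP sample is
$$g:=\sum_{t<T}\gamma^t r(s_t,a_t)\,S_t,\qquad S_t:=\sum_{k\le t}\nabla_\theta\mu_\theta(s_k)^\top h(z_k).$$

In both cases, a *PG step* with stochasticity $\sigma$, step size $\zeta>0$, and batch size $N$ maps $\theta$ to $\theta+\zeta\widehat g$, where $\widehat g$ is the average of $N$ fresh independent samples.

## 3. `PES`: Algorithm and Proof Strategy

`PES` (Phased Exploration Schedule) starts from a parameter $\theta_{-1}\in\Theta$. In phase $i=0,\dots,P-1$, it obtains $\theta_i$ from $\theta_{i-1}$ by $K_i$ PG steps with step size $\zeta_i$ and stochasticity
$$\sigma_i=\sigma_{\max}(i+1)^{-y},\qquad y>0.$$
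It returns $\theta_{P-1}$ after using $NK$ trajectories, where $K:=\sum_iK_i$.

**Proof Strategy.** Write $J_\sigma$ for the expected return at stochasticity $\sigma$. The table lists the ingredients of the original proof and what becomes of them here.

| Ingredient in [M25] | Proved in | Here |
|---|---|---|
| Smoothness of $J_\sigma$ | [M24, Lemmas D.3, D.7] | Not needed |
| Gradient domination for $J_\sigma$ | [M24, Thms. 7.1, 7.2, Lemma D.11] | Only a bias bound (Lemma 4.1) |
| Variance of the estimators | [M24, Lemmas D.2, D.6] | Kept and reproved (Lemma 4.1) |
| Convergence for fixed $\sigma$, through a quadratic recursion | [M24, Thm. F.1] | One linear inequality (Lemma 4.2) |
| Variation of $J_\sigma$ and of its optimum with $\sigma$ | [M25, Thm. 5.1] | Not needed |
| Transfer of the guarantee from $J_\sigma$ to $J_{\rm D}$ | [M25, App. F] | Not needed |
| Sum of the phase lengths | [M25, App. F] | Kept |

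## 4. PG Subroutines: One-Step Contraction

**Assumptions.** Each condition below is implied by the assumption with the same number in [M25]. The constants are upper bounds, so we take all of them positive, except possibly $\beta$.

**Assumption 4.1** (Smoothness). *$J_{\rm D}$ is $L_2$-LS on $\mathbb R^{d_\Theta}$.*

**Assumption 4.2** (Weak Gradient Domination, WGD). *For some $\alpha>0$, $\beta\ge0$, and all $\theta\in\Theta$,*
$$J_{\rm D}^*-J_{\rm D}(\theta)\le\alpha\|\nabla J_{\rm D}(\theta)\|+\beta.$$

**Assumption 4.3** (Regularity, AB only). *For all states $s,s'$, the function $\log p(s'|s,\cdot)$ is $L_p$-LC and $L_{2,p}$-LS, the function $r(s,\cdot)$ is $L_r$-LC and $L_{2,r}$-LS, and $\theta\mapsto\mu_\theta(s)$ is continuously differentiable and $L_\mu$-LC.*

**Assumption 4.4** (Score). *For every $\sigma>0$, the density $\phi_\sigma$ is differentiable and $\mathbb E\|h(z)\|^2\le cd\sigma^{-2}$.*

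**The Estimators.** The type of exploration enters the analysis only through the next lemma.

**Lemma 4.1** (Bias and Second Moment). *Under Assumptions 4.1, 4.3, and 4.4, for every $\theta$ and $\sigma>0$,*
$$\|\mathbb Eg-\nabla J_{\rm D}(\theta)\|\le B\sigma,\qquad \mathbb E\|g\|^2\le V\sigma^{-2}.$$
*For **PB**, $B=L_2\sqrt{d_\Theta}$ and $V=cd_\Theta R_{\max}^2H^2$. For **AB**, $V=cd_{\mathcal A}L_\mu^2R_{\max}^2H^3$ and*
$$B=L_\mu\sqrt{d_{\mathcal A}}\sum_{t<T}\gamma^t\Big(R_{\max}L_p^2\,t^2+(2L_rL_p+R_{\max}L_{2,p})\,t+L_{2,r}\Big).$$

**The Contraction.** Set $w:=\alpha B$. For a random parameter $\theta$, define the gap
$$\Delta(\theta):=J_{\rm D}^*-\beta-\mathbb E[J_{\rm D}(\theta)].$$

**Lemma 4.2** (One-Step Contraction). *Under Assumptions 4.1–4.4, let $\theta'$ result from one PG step at a random $\theta\in\Theta$. Suppose that $u>0$ satisfies*
$$u^2\ge w^2\sigma^2+\frac{\alpha^2L_2V\zeta}{N\sigma^2}\qquad\text{and}\qquad\zeta\le\min\Big\{\frac1{L_2},\frac{\alpha^2}{u}\Big\}.\tag{1}$$
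*Then*
$$\Delta(\theta')-u\le\Big(1-\frac{\zeta u}{\alpha^2}\Big)\big(\Delta(\theta)-u\big).\tag{2}$$

The definition of $\Delta$ does not involve $\sigma$, so a change of phase only moves the level $u$. Moreover, (2) holds for either sign of $\Delta(\theta)-u$ and can be iterated without case distinctions.

## 5. `PES`: Convergence

Fix $\epsilon\in(0,\sigma_{\max}]$ and take $P=(\sigma_{\max}/\epsilon)^{1/y}$, so that $\sigma_{P-1}=\epsilon$. If this is not an integer, round it up and replace $\epsilon$ by $\sigma_{P-1}\in[2^{-y}\epsilon,\epsilon]$. Define
$$u_i:=w\sigma_i+\frac\epsilon2,\qquad\delta_0:=2R_{\max}H,\qquad\delta_i:=w(\sigma_{i-1}-\sigma_i)\quad(i\ge1).$$

**Theorem 5.1** (`PES` Convergence). *Under Assumptions 4.1–4.4, run `PES` with **PB** or **AB** exploration, any batch size $N$, and*
$$\zeta_i=\min\Big\{\frac{N\epsilon^2\sigma_i^2}{4\alpha^2L_2V},\ \frac1{L_2},\ \frac{\alpha^2}{u_i}\Big\},\qquad K_i\ge\frac{\alpha^2}{\zeta_iu_i}\log\Big(1+\frac{2\delta_i}\epsilon\Big).\tag{3}$$
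*Then $\Delta(\theta_i)\le\epsilon+w\sigma_i$ in every phase. In particular,*
$$J_{\rm D}^*-\mathbb E[J_{\rm D}(\theta_{P-1})]\le(1+w)\epsilon+\beta.\tag{4}$$
*For all sufficiently small $\epsilon$, the smallest integers $K_i$ allowed by (3) give*
$$NK\le\frac{8\alpha^4L_2V}{1+2w}\left(\frac{2^{y+1}w}{\epsilon^5}+\frac{\log(1+4R_{\max}H/\epsilon)}{\epsilon^3\sigma_{\max}^2}\right)+NP.\tag{5}$$
*For the remaining $\epsilon$, the same bound holds with an additional term of order $N\epsilon^{-2}$, given in (10).*

The term $NP$ pays for rounding the $K_i$, which [M25] neglects. It is of lower order when $y>1/5$. For every $y$, it can be reduced to $N(2+\log_2P)$ by leaving some phases empty (Appendix B.1). For $y<1/5$, empty phases are unavoidable in any $\widetilde{\mathcal O}(\epsilon^{-5})$ bound, because $P$ itself is too large.

**Recovering the Original Theorem.** The proof of [M25, Thm. 6.1] establishes accuracy $(1+2D+W)\epsilon+\beta$ with
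$$NK=\widetilde{\mathcal O}\left(\frac{\alpha^4L_2V(2D+W)}{\epsilon^5}\right).\tag{6}$$
Here $D\ge0$ is a Lipschitz constant of $J_\sigma$ in $\sigma$, and $W$ is the constant in the inherited WGD property. The notation hides a factor $2^y$ and a first-phase term like the one in (5); see [M25, Eqs. (62)–(69)].

Appendix D checks that $w\le W$ and that our $V$ is no larger than the original one. Hence (4) and (5) imply the original guarantee, and the factor $2D+W$ in (6) improves to $w/(1+2w)$. The appendix also checks that, for small $\epsilon$, condition (3) admits the original step sizes and the original lengths of all phases after the first.

**Remark 5.1** (The Power of $\alpha$). The statement of [M25, Thm. 6.1] displays $\alpha^2$ where (6) has $\alpha^4$. This appears to be a misprint, since its proof and [M25, Thm. 4.4] both have $\alpha^4$.

The displayed form also follows from our argument whenever $W\ge\alpha$, for instance when the regularity constants are normalized to be at least $1$. Replace $B$ by $\max\{B,1\}$, so that $\alpha\le w\le W$, and spend the whole budget in the last phase. The one-phase case of the proof gives $NK=\widetilde{\mathcal O}\big(\alpha^4L_2V/((1+2w)\epsilon^5)\big)$, and $\alpha^4/(1+2w)\le\alpha^2W$. If $\Theta=\mathbb R^{d_\Theta}$, Proposition 6.1 gives the displayed form with no condition on $W$.

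**Remark 5.2** (Inherited Smoothness). Avoiding $J_\sigma$ also avoids a step that needs repair. In the AB case, $J_\sigma$ need not inherit the constant $L_2$ from Assumption 4.1, as [M25, Lemma 4.1] asserts. Take one state, $T=1$, $\mu_\theta=(\theta,0)$, and $r(a)=\sin(a_1)(1-\cos a_2)$. Then $J_{\rm D}\equiv0$, whereas isotropic Gaussian noise makes $J_\sigma$ a nonzero multiple of $\sin\theta$.

**Single-Iteration Phases.** The conclusion of [M25] asks for a guarantee when $K_i=1$ for all $i$. Lemma 4.2 provides one, with a schedule that does not depend on $\epsilon$.

**Corollary 5.2.** *Under Assumptions 4.1–4.4, take $y=1/5$, $K_i=1$, and $\zeta_i=\alpha^2C^{-1}(i+1)^{-4/5}$, where*
$$C\ge\max\Big\{\alpha^2L_2,\ w\sigma_{\max}+\Big(\frac{\alpha^4L_2V}{N\sigma_{\max}^2}\Big)^{1/3}\Big\}.$$
*Then $J_{\rm D}^*-\mathbb E[J_{\rm D}(\theta_{P-1})]\le\frac54CP^{-1/5}+\beta$ for every $P\ge1$.*

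## 6. The Role of the Parameter Space

WGD is very restrictive when it is imposed at every parameter. For Fisher-non-degenerate stochastic policies, the preprint *Beyond Uniform Fisher Non-Degeneracy* (2026, Thm. 3.5) shows that every policy is then optimal up to the additive error in WGD. The same happens for $J_{\rm D}$.

**Proposition 6.1.** *If Assumptions 4.1 and 4.2 hold with $\Theta=\mathbb R^{d_\Theta}$, then $J_{\rm D}^*-J_{\rm D}(\theta)\le\beta$ for every $\theta$.*

In this case, [M25, Thm. 6.1] holds for any number of samples. The shortcut does not extend to a general $\Theta$, as the following example shows.

**Example 6.1.** Take one state, $T=1$, $\mu_\theta=\theta$, $r(a)=\tanh a$, and $\Theta=[0,\infty)$. Since $1-\tanh\theta\le1-\tanh^2\theta$ on $\Theta$, WGD holds with $\alpha=1$ and $\beta=0$. The gap at $\theta=0$ is $1$.

Use AB exploration with $\phi_\sigma(z)=(2\sigma\cosh^2(z/\sigma))^{-1}$. This noise has variance $\pi^2\sigma^2/12$ and score $h(z)=(2/\sigma)\tanh(z/\sigma)$. The sample $g=\tanh(\theta+z)h(z)$ is negative only if $-\theta<z<0$, and then $g\ge-2\theta/\sigma$. Steps with $\zeta\le\sigma/2$ therefore preserve $\Theta$, and Theorem 5.1 applies for small $\epsilon$.

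**Remark 6.1** (WGD Along the Iterates). Lemma 4.2 uses Assumption 4.2 only through the averaged inequality $\Delta(\theta)\le\alpha\,\mathbb E\|\nabla J_{\rm D}(\theta)\|$ at the current iterate. Thus, if each iterate lies outside $\Theta$ with probability at most $\eta$, Theorem 5.1 and Corollary 5.2 hold with $\beta+2R_{\max}H\eta$ in place of $\beta$.

## 7. Related Work

**Deterministic Policies.** The closest works are [M24] and [M25]. The algorithm, the first entry of the step size in (3), and the telescoping count of the phase lengths are taken from [M25]. Lemma 4.1 is not new in substance. Its bias bound corresponds to the estimate behind the inherited WGD of [M24], and it quantifies the zero-noise limit of Silver et al. (2014). Its second-moment bound follows the usual argument for PG estimators (Zhao et al., 2011; Yuan et al., 2022; [M24]). The integration by parts in its proof is known in the Gaussian case as Stein's identity.

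**Biased Gradients.** Treating a smoothed gradient as a biased gradient of the original function is standard in zeroth-order optimization (see Nesterov & Spokoiny, 2017). The first half of the proof of Lemma 4.2 is the biased descent lemma of Ajalloeian & Stich (2020), who combine it with the Polyak–Łojasiewicz (PL) condition. Miasojedow & Zakrzewski (2026) take the same view with decreasing smoothing scales, also under PL. Decreasing the smoothing in phases is known as graduated optimization (Hazan et al., 2016), and Iwakiri et al. (2022) study a single-loop version.

**Convergence Rates.** Under WGD, analyses of unnormalized PG steps usually pass through a recursion that is quadratic in the gap ([M24]; Cesani et al., 2026). Fatkhullin et al. (2022) study nonlinear recursions of this kind in general. We bound the squared gradient norm by a tangent line, which is the familiar Young inequality, so the recursion is linear from the start. Our contribution is to combine these standard tools so that the stochastic objectives disappear from the analysis of `PES`.

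## 8. Conclusion

The convergence of `PES` follows from two moment bounds and one linear inequality for the deterministic return. The noise level determines only the point towards which the gap contracts and the admissible step size, so long phases and single-iteration phases are handled alike. We have not considered the setting in which $\sigma$ is learned, which is the subject of a separate theorem in [M25].

## A. Proofs of Section 4

### A.1. Proof of Lemma 4.1

We use integration by parts in the form
$$\mathbb E[f(z)h(z)]=\mathbb E[\nabla f(z)],\tag{7}$$
for differentiable $f$ such that $f(z)$, $f(z)h(z)$, and $\nabla f(z)$ are integrable.[^1] In particular, $\mathbb Eh(z)=0$. We also use $\mathbb E\|z\|\le\sqrt d\,\sigma$.

[^1]: Both $f\phi_\sigma$ and its gradient $(\nabla f-fh)\phi_\sigma$ are Lebesgue integrable. At a zero of $\phi_\sigma$ we have $\nabla\phi_\sigma=0$, and we set $h=0$. An everywhere differentiable function of one variable with integrable derivative is the integral of that derivative (Rudin, 1987, Thm. 7.21). So, on almost every line parallel to an axis, $f\phi_\sigma$ has limits at $\pm\infty$, and these vanish by integrability. Fubini's theorem gives $\int\nabla(f\phi_\sigma)=0$, which is (7).

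**Parameter-based.** By (7),
$$\mathbb Eg=\mathbb E[J_{\rm D}(\theta+z)h(z)]=\mathbb E[\nabla J_{\rm D}(\theta+z)].$$
This is within $L_2\mathbb E\|z\|\le B\sigma$ of $\nabla J_{\rm D}(\theta)$. The second-moment bound follows from $\|g\|\le R_{\max}H\|h(z)\|$.

**Action-based: second moment.** The noise $z_k$ is independent of the history up to $s_k$, and $\mathbb Eh(z_k)=0$. The summands of $S_t$ are therefore orthogonal, so $\mathbb E\|S_t\|^2\le(t+1)L_\mu^2cd\sigma^{-2}$. Cauchy–Schwarz and $\sum_{t<T}(t+1)\gamma^t\le H^2$ give
$$\mathbb E\|g\|^2\le R_{\max}^2H\sum_{t<T}\gamma^t\,\mathbb E\|S_t\|^2\le V\sigma^{-2}.$$

**Action-based: bias.** Fix $t$. For states $\mathbf s=(s_0,\dots,s_t)$ and noises $\mathbf z=(z_0,\dots,z_t)$, put
$$a_k=\mu_\theta(s_k)+z_k,\qquad r_t=r(s_t,a_t),\qquad\ell=\sum_{k<t}\log p(s_{k+1}|s_k,a_k).$$
Given $\mathbf z$, the states have density $e^\ell$ with respect to $d\mathbf s:=\rho_0(ds_0)\,ds_1\cdots ds_t$. Thus $\int e^\ell\,d\mathbf s=1$ for every $\mathbf z$. Define
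$$G_t(\mathbf z):=\int\nabla_\theta(e^\ell r_t)\,d\mathbf s=\int e^\ell\,(\nabla_\theta r_t+r_t\nabla_\theta\ell)\,d\mathbf s,$$
and note that $\|\nabla_\theta r_t\|\le L_\mu L_r$ and $\|\nabla_\theta\ell\|\le tL_\mu L_p$. We have
$$\nabla J_{\rm D}(\theta)=\sum_{t<T}\gamma^tG_t(0),\qquad\mathbb Eg=\sum_{t<T}\gamma^t\,\mathbb E[G_t(\mathbf z)].\tag{8}$$

The first identity is differentiation under the integral. It is justified because moving $\theta$ by at most $1$ multiplies $e^\ell$ by at most $e^{tL_\mu L_p}$. For the second, apply (7) in each $z_k$ and then the chain rule:
$$\mathbb E[r_tS_t]=\int\sum_{k\le t}\nabla_\theta\mu_\theta(s_k)^\top\,\mathbb E_{\mathbf z}\big[\nabla_{z_k}(e^\ell r_t)\big]\,d\mathbf s=\mathbb E[G_t(\mathbf z)].$$
Fubini's theorem and (7) apply because $e^\ell r_t$ and its gradients are bounded by constant multiples of $e^\ell$. The series in (8) converge uniformly since $\|G_t\|=\mathcal O(t+1)$.

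It remains to compare $G_t(\mathbf z)$ with $G_t(0)$. Replace $\mathbf z$ by $\lambda\mathbf z$ with $\lambda\in[0,1]$, and let $n:=\sum_{k<t}\|z_k\|$. As functions of $\lambda$, the quantities $\ell$, $\nabla_\theta\ell$, $r_t$, and $\nabla_\theta r_t$ are Lipschitz with respective constants
$$L_pn,\qquad L_\mu L_{2,p}n,\qquad L_r\|z_t\|,\qquad L_\mu L_{2,r}\|z_t\|.$$
By the product rule, for almost every $\lambda$ the derivative of the integrand of $G_t(\lambda\mathbf z)$ has norm at most $e^\ell M_t$, where
$$M_t:=L_\mu\Big[\big(L_pL_r+tR_{\max}L_p^2+R_{\max}L_{2,p}\big)\,n+\big(L_{2,r}+tL_rL_p\big)\|z_t\|\Big].$$
Integrating over $\mathbf s$ and $\lambda$ gives $\|G_t(\mathbf z)-G_t(0)\|\le M_t$. Since $\mathbb En\le t\sqrt d\,\sigma$ and $\mathbb E\|z_t\|\le\sqrt d\,\sigma$, identity (8) bounds the bias by $\sum_{t<T}\gamma^t\,\mathbb EM_t\le B\sigma$. $\square$

### A.2. Proof of Lemma 4.2

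Condition on $\theta$, and write $v=\nabla J_{\rm D}(\theta)$ and $m=\mathbb E[\widehat g\mid\theta]$. By Lemma 4.1, $\|m-v\|\le B\sigma$ and $\mathbb E[\|\widehat g\|^2\mid\theta]\le\|m\|^2+V/(N\sigma^2)$. Therefore
$$\begin{aligned}
\mathbb E[J_{\rm D}(\theta')\mid\theta]-J_{\rm D}(\theta)
&\ge\zeta\langle v,m\rangle-\frac{L_2\zeta^2}2\Big(\|m\|^2+\frac V{N\sigma^2}\Big)&&\text{(smoothness)}\\
&\ge\frac\zeta2\Big(\|v\|^2-\|m-v\|^2-\frac{L_2V\zeta}{N\sigma^2}\Big)&&(L_2\zeta\le1)\\
&\ge\frac\zeta{2\alpha^2}\big(\alpha^2\|v\|^2-u^2\big)&&\text{(by (1))}\\
&\ge\frac{\zeta u}{\alpha^2}\big(\alpha\|v\|-u\big)&&\big(x^2-u^2\ge2u(x-u)\big).
\end{aligned}$$
Take expectations. WGD gives $\alpha\,\mathbb E\|v\|\ge\Delta(\theta)$, so
$$\Delta(\theta)-\Delta(\theta')\ge\frac{\zeta u}{\alpha^2}\big(\Delta(\theta)-u\big),$$
which is (2). $\square$

## B. Proofs of Section 5

### B.1. Proof of Theorem 5.1

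**Accuracy.** By (3), $\alpha^2L_2V\zeta_i/(N\sigma_i^2)\le\epsilon^2/4$. Hence (1) holds throughout phase $i$ with $u=u_i$.

We prove $\Delta(\theta_i)\le u_i+\epsilon/2$ by induction. At the start of phase $i$,
$$\Delta(\theta_{i-1})-u_i\le\frac\epsilon2+\delta_i.$$
For $i=0$, this holds because $|J_{\rm D}|\le R_{\max}H$. For $i\ge1$, it is the induction hypothesis, since $u_{i-1}-u_i=\delta_i$. The factor in (2) lies in $[0,1]$, so $K_i$ applications give
$$\Delta(\theta_i)-u_i\le e^{-K_i\zeta_iu_i/\alpha^2}\Big(\frac\epsilon2+\delta_i\Big)\le\frac\epsilon2.$$
Thus $\Delta(\theta_i)\le\epsilon+w\sigma_i$, and the case $i=P-1$ is (4).

**Sample Complexity.** Let $\Lambda_i:=\log(1+2\delta_i/\epsilon)$. For $i\ge1$, the inequalities $\log(1+x)\le x$ and $\sigma_{i-1}\le2^y\sigma_i$ give
$$\frac{\Lambda_i}{\sigma_i^2}\le\frac{2w}\epsilon\cdot\frac{\sigma_{i-1}-\sigma_i}{\sigma_i^2}\le\frac{2^{y+1}w}\epsilon\Big(\frac1{\sigma_i}-\frac1{\sigma_{i-1}}\Big).$$
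These terms telescope to at most $2^{y+1}w/\epsilon^2$.

Since $\sigma_i$ and $u_i$ are bounded uniformly in $i$ and $\epsilon$, the first entry attains every minimum in (3) once $\epsilon$ is small. Using $u_i\ge(1+2w)\epsilon/2$, we then have
$$NK_i\le N+\frac{8\alpha^4L_2V}{(1+2w)\epsilon^3}\cdot\frac{\Lambda_i}{\sigma_i^2}.\tag{9}$$
Summing over $i$ proves (5).

For arbitrary $\epsilon$, bound $1/\zeta_i$ by the sum of the reciprocals of the three entries in (3). This adds $N(1+\alpha^2L_2/u_i)\Lambda_i$ to (9), for a total of at most
$$N\Big(1+\frac{2\alpha^2L_2}\epsilon\Big)\Big(\Lambda_0+\frac{2w\sigma_{\max}}\epsilon\Big).\tag{10}$$
This completes the proof. $\square$

**Reducing the Rounding Term.** The proof uses only that the schedule decreases from $\sigma_{\max}$ to $\epsilon$ with consecutive ratios at most $2^y$. This remains true if we keep only the phases for which $i+1$ is a power of two or equals $P$, and compute $\delta_i$ between consecutive retained phases. There are at most $2+\log_2P$ such phases.

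### B.2. Proof of Corollary 5.2

Apply Lemma 4.2 in phase $i$ with $u=C(i+1)^{-1/5}$. After cancelling $(i+1)^{-2/5}$, the first condition in (1) reads
$$C^2\ge w^2\sigma_{\max}^2+\frac{\alpha^4L_2V}{CN\sigma_{\max}^2},$$
which holds by the choice of $C$. Also, $\zeta_i\le1/L_2$ and $\zeta_iu/\alpha^2=1/(i+1)$. Inequality (2) becomes
$$(i+1)\Delta(\theta_i)\le i\,\Delta(\theta_{i-1})+C(i+1)^{-1/5}.$$
Summing gives $P\,\Delta(\theta_{P-1})\le C\sum_{j=1}^Pj^{-1/5}\le\frac54CP^{4/5}$. $\square$

## C. Proofs of Section 6

**Proof of Proposition 6.1.** Let $J_{\inf}:=\inf J_{\rm D}\ge-R_{\max}H$. By smoothness, for every $\theta$,
$$J_{\inf}\le J_{\rm D}\big(\theta-L_2^{-1}\nabla J_{\rm D}(\theta)\big)\le J_{\rm D}(\theta)-\frac{\|\nabla J_{\rm D}(\theta)\|^2}{2L_2}.$$
The gradient therefore tends to zero along any minimizing sequence. WGD along such a sequence gives $J_{\rm D}^*-J_{\inf}\le\beta$. $\square$

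## D. Comparison of the Constants

This appendix serves only to compare Theorem 5.1 with the constants in [M25, Apps. C, D.2], which are given for $\gamma<1$.

**Variance.** The original constants are ours with $1/(1-\gamma)\ge H$ in place of $H$, once the batch factor $1/N$ is written separately as in [M25, Lemma 4.3].

**Bias.** For PB, the original constant is $W=\alpha L_2\sqrt{d_\Theta}+D=w+D$. For AB, it is $W=\alpha\psi\sqrt{d_{\mathcal A}}+D$, with
$$\psi=L_\mu(1-\gamma^T)\left(\frac{\gamma R_{\max}L_p^2}{(1-\gamma)^4}+\frac{(1+\gamma)L_rL_p+R_{\max}L_{2,p}}{(1-\gamma)^2}+\frac{L_{2,r}}{1-\gamma}\right).$$
For a nonnegative nondecreasing sequence $b_t$, we have $\sum_{t\ge T}\gamma^tb_t\ge\gamma^T\sum_{t\ge0}\gamma^tb_t$. So the sum defining $B$ is at most $1-\gamma^T$ times the corresponding infinite sum. Moreover,
$$\sum_{t\ge0}t\gamma^t=\frac\gamma{(1-\gamma)^2},\qquad\sum_{t\ge0}t^2\gamma^t=\frac{\gamma(1+\gamma)}{(1-\gamma)^3}\le\frac\gamma{(1-\gamma)^4},\qquad2\gamma\le1+\gamma.$$
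Comparing term by term gives $B\le\psi\sqrt{d_{\mathcal A}}$. Hence $w\le W$ in both cases.

**Tuning.** For small $\epsilon$, the step size in (3) is that of [M25, Eq. (43)]. For $i\ge1$, the phase lengths in [M25, Eq. (58)] satisfy
$$\zeta_iK_i\ge\frac{4\alpha^2}\epsilon\log\Big(1+\frac{(2D+W)(\sigma_{i-1}-\sigma_i)}\epsilon\Big).$$
They meet (3) because $w\le2D+W$, $u_i\ge\epsilon/2$, and $\log(1+2x)\le2\log(1+x)$ for $x\ge0$.
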